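# High Dimensional Geometry of Lipschitz Dynamics with Smooth Noise: Sharp Lower Bounds for the Data Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $n\times N$ data matrix $\mathbb X$ of one trajectory of $x_t=f_t(x_{t-1})+w_t$. The maps $f_t$ are $L$-Lipschitz and may be nonlinear or explosive. The noise vectors are independent, with positive, locally Lipschitz densities whose Fisher information is at most the identity. When $n/N$ is bounded away from one, we prove that, outside an event of exponentially small probability, the least singular value of $\mathbb X$ is at least $(1-\epsilon)(\sqrt N-\sqrt n)/\sqrt{1+L^2}$ and its negative second moment is at most $(1+\epsilon)(1+L^2)n/(N-n)$. For every $L$, the factor $1+L^2$ is the best one valid for all aspect ratios. If the score of the noise is sub-Gaussian, as for Gaussian, Laplace or Cauchy coordinates, we prove a small ball estimate with the optimal exponent for every singular value and every $N\ge n$. Neither result assumes stability, mixing or a bound on the states. Some regularity of the noise is necessary: under $\pm1$ noise, a $4$-Lipschitz system can have least singular value at most $e^{-c\sqrt n}\sqrt N$.

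## 1 Introduction

Learning a dynamical system from one trajectory requires the data matrix $\mathbb X=[x_1,\dots,x_N]$ to be far from rank deficient. Naeem and Pajic [1] proposed to measure this through the distance $d_j$ from the $j$-th row of $\mathbb X$ to the span of the other rows. They observed that a stable Jordan block can produce states exponentially large in the dimension, and argued that such growth, or an explosive mode, can make some distances small. They left a rigorous non-Hermitian theory open, and in [2] singled out the negative moments of $\mathbb X\mathbb X^T$ as the main difficulty. The underlying question is how much closer to rank deficiency the dynamics can bring the data, compared with white noise.

The usual proofs of persistence of excitation need an upper bound on the trajectory. The small ball method of [3] pays for the log-determinant of a Gramian, which is of order $n^2$ for a Jordan block with a fixed eigenvalue in $(0,1)$. The analysis of explosive linear systems in [4] needs a regularity condition on the eigenvalues. Nonlinear results such as [5, 6] use stability or moment comparison; see [7] for a recent account of these techniques.

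Sharp answers are known for matrices without dynamics. The edge $\sqrt N-\sqrt n$ is due to Bai and Yin [8] for i.i.d. entries, and to Chafaï and Tikhomirov [9] for i.i.d. isotropic columns under a tail condition. Rudelson and Vershynin [10] proved the small ball estimate for the least singular value with sub-Gaussian entries. Szarek [11] treated all singular values of a square Gaussian matrix; see [12, 13] for other independent entries. Isotropic log-concave matrices are studied in [14], and arbitrary deterministic shifts in [15, 16].

For linear dynamics with standard Gaussian noise, $\mathbb X$ is distributed as a standard Gaussian matrix divided by $1+L$, plus an independent matrix. The results on shifts therefore apply in that case, with a suboptimal constant. For nonlinear dynamics there is in general no such splitting, and the law of $\mathbb X$ need not be log-concave.

**Contributions and main results:** We consider arbitrary $L$-Lipschitz dynamics driven by independent noise with positive, locally Lipschitz densities.

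1. Suppose the noise has Fisher information at most $I$ and $n\le(1-\epsilon)N$. Theorem 3.1 shows that, with probability at least $1-2e^{-c(\epsilon)N}$,
$$\sigma_n(\mathbb X)\ge(1-\epsilon)\frac{\sqrt N-\sqrt n}{\sqrt{1+L^2}},\qquad \sum_{j=1}^n d_j^{-2}\le(1+\epsilon)(1+L^2)\frac n{N-n}.$$
The factor $1+L^2$ is approached by the Hermitian system $A=LI$ as $n/N\to1$ (Proposition 5.1).

2. Suppose the score of the noise is $1$-sub-Gaussian. Theorem 4.1 shows that, for all $1\le k\le n\le N$ and $\epsilon>0$,
$$\mathbb P\Big(\sigma_{n+1-k}(\mathbb X)\le\epsilon\,\frac{\sqrt N-\sqrt{n-k}}{1+L}\Big)\le(C\epsilon)^{k(N-n+k)}.$$
This has the form of the Rudelson–Vershynin bound when $k=1$ and of Szarek's bound when $N=n$, with no additive error term.

3. Both statements fail for $\pm1$ noise (Proposition 5.2).

To our knowledge, even the order $\sqrt N$ at $N=Cn$ was not previously available for general Lipschitz systems.

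Talagrand's inequality, used in [1], sees the map from noise to trajectory, whose Lipschitz constant can be exponentially large. We use the inverse map, which is always $(1+L)$-Lipschitz. It controls the Fisher information of each state given both its past and its future.

Several ingredients are borrowed. The barrier method comes from [17, 18, 9], and normalization by a squared resolvent from [19]. Bounding inverse quadratic forms by integration by parts appears in [20]. Moving eigenvalues inside their joint density is a standard device in large deviations [21]. Lemma 4.4 is a non-Gaussian analogue of the bound on the Wills functional in [22].

**Structure of the paper:** Section 2 introduces the model and the tools. Section 3 proves the bound with the sharp constant, and Section 4 the small ball estimate. Section 5 gives consequences for least squares and the two extremal examples. Section 6 concludes.

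## 2 Anti-concentration for random dynamical systems

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The inner product of matrices is $\langle S,H\rangle=\operatorname{tr}(S^TH)$. A scalar added to a matrix stands for a multiple of $I$. Singular values are listed in decreasing order, and $N\ge n$ throughout. The letter $C$ denotes absolute constants.

The *score* of a random vector $x$ with a positive, locally Lipschitz density $q$ is $s=\nabla\log q(x)$. Its *Fisher information* is $J=\mathbb E\,ss^T$. If $J$ is finite, then
$$\mathbb E\operatorname{div}\psi(x)=-\mathbb E\langle s,\psi(x)\rangle\tag{1}$$
for every bounded $C^1$ vector field $\psi$ with bounded derivative. In particular $\mathbb Es=0$.

**Notions of excitation:** Fix $x_0\in\mathbb R^n$ and deterministic $L$-Lipschitz maps $f_t:\mathbb R^n\to\mathbb R^n$. Let
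$$x_t=f_t(x_{t-1})+w_t,\qquad \mathbb X=[x_1,\dots,x_N],\tag{2}$$
where the $w_t$ are independent and have positive, locally Lipschitz densities $\varphi_t$. Let $\xi_t$ be the score of $w_t$. We assume one of the following.

- **(F)** $\mathbb E\,\xi_t\xi_t^T\preceq I$ for all $t$.
- **(G)** $\mathbb E\,e^{\langle\xi_t,h\rangle}\le e^{\|h\|^2/2}$ for all $t$ and $h\in\mathbb R^n$.

Other noise levels reduce to these by scaling. Condition (G) implies (F), and it holds for $\mathcal N(0,I)$. By Hoeffding's lemma it also holds for independent standard Laplace, logistic or Cauchy coordinates, whose scores lie in $[-1,1]$.

The matrix $\mathbb X$ has density $p(X)=\prod_t\varphi_t(x_t-f_t(x_{t-1}))$. Let $S=\nabla\log p=[s_1,\dots,s_N]$ be its score. Write $\mathbb X_{-t}$ for the columns other than $x_t$, and $\mathcal F_t$ for the $\sigma$-field generated by the columns up to time $t$. Then $s_t$ is the score of the conditional law of $x_t$ given $\mathbb X_{-t}$, and that law has Fisher information
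$$J_t=\mathbb E[s_ts_t^T\mid\mathbb X_{-t}].$$
By the product form of $p$, the vector $s_t$ depends only on $(x_{t-1},x_t,x_{t+1})$, and $J_t$ only on $(x_{t-1},x_{t+1})$. Given the columns of one parity, the remaining columns are independent.

**Lemma 2.1 (Score of a trajectory).** *Under (F), $\mathbb E[J_t\mid\mathcal F_{t-1}]\preceq(1+L^2)I$. Under (G), $\mathbb Ee^{\langle S,H\rangle}\le\exp\big((1+L)^2\|H\|_F^2/2\big)$ for every $H\in\mathbb R^{n\times N}$.*

*Proof.* By Rademacher's theorem, almost surely
$$s_t=\xi_t-f_{t+1}'(x_t)^T\xi_{t+1},\qquad\|f'_{t+1}(x_t)\|\le L,$$
with the second term absent for $t=N$. The vector $\xi_{t+1}$ is centered and independent of $\mathcal F_t$. So the cross terms in $\mathbb E[s_ts_t^T\mid\mathcal F_{t-1}]$ vanish, which proves the first claim.

For $H=[h_1,\dots,h_N]$ and $h_0=0$,
$$\langle S,H\rangle=\sum_t\langle\xi_t,\;h_t-f_t'(x_{t-1})h_{t-1}\rangle.$$
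The coefficient of $\xi_t$ is $\mathcal F_{t-1}$-measurable and has norm at most $\|h_t\|+L\|h_{t-1}\|$. Successive conditioning proves the second claim. ∎

Multiplying $\mathbb X$ by a constant divides its score by that constant. We will use this to normalize either bound of Lemma 2.1. We also need four known results.

**Theorem 2.2 (Negative second moment identity, [23, Lemma A.4]).** *If $\mathbb X$ has rank $n$, then $\sum_jd_j^{-2}=\sum_j\sigma_j(\mathbb X)^{-2}=\operatorname{tr}(\mathbb X\mathbb X^T)^{-1}$.*

**Theorem 2.3 (Matrix Azuma inequality, [24, Theorem 7.1]).** *For a martingale difference sequence of at most $N$ symmetric $n\times n$ matrices with $\|Y_i\|\le1$, and for $u\ge0$, we have $\mathbb P(\lambda_{\max}(\sum_iY_i)\ge u)\le ne^{-u^2/(8N)}$.*

**Theorem 2.4 (Nets of low rank matrices, [25, Lemma 3.1]).** *For $0<u\le1$, the set of $n\times N$ matrices of rank at most $k$ and unit Frobenius norm contains a $u$-net, in that norm, of size at most $(9/u)^{(n+N+1)k}$.*

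Let $\mathcal B_k$ be the set of $n\times N$ matrices of rank at most $k$ and Frobenius norm at most one. Discretizing the radius as well shows that $\mathcal B_k$ contains a $u$-net of size at most $(18/u)^{4Nk}$.

**Theorem 2.5 (Singular value coordinates, see [26]).** *For measurable $F\ge0$ on $\mathbb R^{n\times N}$, let $\overline F(\lambda)$ be the average of $F(U[\operatorname{diag}\sqrt\lambda,\,0]V^T)$ over independent Haar orthogonal $U,V$. Then*
$$\int F(X)\,dX=c_{n,N}\int_{(0,\infty)^n}\overline F(\lambda)\,W(\lambda)\,d\lambda,\qquad W(\lambda)=\prod_i\lambda_i^{(N-n-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$

## 3 Problem statement: excitation via a single trajectory

### 3.1 Ordinary Least Squares estimator

Given responses $\mathbb Y=\Theta\mathbb X+E\in\mathbb R^{q\times N}$, the Ordinary Least Squares (OLS) estimator has error $\hat\Theta-\Theta=E\mathbb X^T(\mathbb X\mathbb X^T)^{-1}$. For any $E$,
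$$\|\hat\Theta-\Theta\|_F\le\|E\|_F/\sigma_n(\mathbb X).\tag{3}$$
If $E$ is independent of $\mathbb X$ and has independent centered entries of unit variance, Theorem 2.2 gives
$$\mathbb E\big[\|\hat\Theta-\Theta\|_F^2\mid\mathbb X\big]=q\sum_jd_j^{-2}.\tag{4}$$
Our first theorem controls both right-hand sides.

### 3.2 Smallest singular value and distances between rows

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. If system (2) satisfies (F) and $n\le(1-\epsilon)N$, then with probability at least $1-2e^{-cN}$,*
$$\sigma_n(\mathbb X)\ge(1-\epsilon)\frac{\sqrt N-\sqrt n}{\sqrt{1+L^2}}\qquad\text{and}\qquad\sum_{j=1}^nd_j^{-2}\le(1+\epsilon)(1+L^2)\frac n{N-n}.$$

In the rest of this section we multiply $\mathbb X$ by $\sqrt{1+L^2}$, so that
$$\mathbb E[J_t\mid\mathcal F_{t-1}]\preceq I.\tag{5}$$

**A barrier below the spectrum:** Fix $m,\beta>0$ and put $\eta=\sqrt{m/\beta}$. For an $n\times n$ matrix $B\succeq0$, let $\ell=\ell(B)$ be the unique number below $\lambda_{\min}(B)$ for which
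$$R=(B-\ell)^{-1},\qquad M=M(B)=R+\beta R^2\qquad\text{satisfy}\qquad\operatorname{tr}M=m.$$
Then $\|R\|\le\eta$, and $\ell(B)$ is nondecreasing in $B$. Since $\operatorname{tr}(MB)=m\ell+n+\beta\operatorname{tr}R$,
$$\ell(B)\ge\frac{\operatorname{tr}(MB)-n}m-\beta\ge-\frac nm-\beta.\tag{6}$$

For $B=\sum_tx_tx_t^T$ we must therefore bound $\sum_tx_t^TMx_t$ from below. We compare each term with a quantity in which the matrix does not depend on $x_t$. Define
$$h(B,x)=(1-g)^2+g^2\,x^TMx,\qquad g=\frac1{1+x^TRx}.$$

**Lemma 3.2 (Adding a column).** *Let $B'=B+xx^T$, $M'=M(B')$ and $\delta=\ell(B')-\ell(B)\ge0$. Then*
$$h(B,x)\le x^TM'x,\qquad h(B,x)\le1+\beta\eta,\qquad\|M'-M\|_1\le6m\sqrt{\eta\delta}.$$

*Proof.* Put $R_1=(B'-\ell(B))^{-1}$ and $M_1=R_1+\beta R_1^2$. Comparing eigenvalues in an eigenbasis of $B'$ gives
$$(1+\eta\delta)^{-2}M'\preceq M_1\preceq M'.\tag{7}$$
The Sherman–Morrison formula gives $R_1x=gRx$, and $g\,x^TRx=1-g$. Hence
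$$x^TM_1x=1-g+\beta g^2x^TR^2x=h(B,x).$$
Together with (7) and $R^2\preceq\eta R$, this proves the first two claims.

Let $\Delta=m-\operatorname{tr}M_1$. By (7), $\Delta=\|M'-M_1\|_1\le\min(m,2m\eta\delta)$. The matrix $D=R-R_1$ is positive semidefinite, so
$$\Delta=\operatorname{tr}(M-M_1)=\operatorname{tr}D+\beta\|D\|_F^2+2\beta\operatorname{tr}(DR_1)\ge\operatorname{tr}D+\beta\|D\|_F^2.$$
Now $M-M_1=D+\beta(DR+R_1D)$, and both $\beta\|R\|_F^2$ and $\beta\|R_1\|_F^2$ are at most $m$. Thus $\|M-M_1\|_1\le\Delta+2\sqrt{m\Delta}$. It follows that $\|M'-M\|_1\le4\sqrt{m\Delta}\le6m\sqrt{\eta\delta}$. ∎

**Lemma 3.3 (A Cramér–Rao inequality for the barrier).** *Fix $B\succeq0$. Let $x$ have a positive, locally Lipschitz density with finite Fisher information $J$, and put $K=(J+m)^{-1}$. Then*
$$\mathbb E\,h(B,x)\ge\operatorname{tr}(MK)-2\sqrt{\eta/m}.$$

*Proof.* Let $\kappa=\operatorname{tr}(MK)\in(0,1]$, $a=\mathbb E[g^2x^TMx]$ and $b=\mathbb E(1-g)^2$, so that $\mathbb Eh=a+b$. Applying (1) to $\psi=gKMx$ gives
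$$\kappa\,\mathbb Eg=-\mathbb E\big[g\langle s,KMx\rangle\big]+2\,\mathbb E\big[g^2\langle Rx,KMx\rangle\big].$$

By Cauchy–Schwarz, the first term is at most $\sqrt{a\operatorname{tr}(MKJK)}$. We have $KJK=K-mK^2$ and $\kappa^2\le m\operatorname{tr}(MK^2)$, so $\operatorname{tr}(MKJK)\le\kappa-\kappa^2$.

For the second term, $2g\|Rx\|\le2g\sqrt{\eta\,x^TRx}\le\sqrt\eta$ and $\|KMx\|^2\le x^TMx/m$. So this term is at most $\sqrt{a\eta/m}$.

Adding $\kappa\,\mathbb E(1-g)\le\kappa\sqrt b$, we obtain
$$\kappa\le\kappa\sqrt b+\sqrt{\kappa-\kappa^2}\,\sqrt a+\sqrt{a\eta/m}\le\big(\sqrt\kappa+\sqrt{\eta/m}\big)\sqrt{a+b}.$$
Since $(1+u)^{-2}\ge1-2u$ for $u\ge0$, this yields $a+b\ge\kappa-2\sqrt{\kappa\eta/m}$. ∎

**Proposition 3.4.** *Assume (5). For all $m,\epsilon_0>0$ there are $c,N_0>0$, depending only on $m$ and $\epsilon_0$, such that for $N\ge N_0$ the number*
$$z=\frac N{1+m}-\frac nm-\epsilon_0N$$
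*satisfies $z<\sigma_n(\mathbb X)^2$ and $\operatorname{tr}(\mathbb X\mathbb X^T-z)^{-1}\le m$ with probability at least $1-e^{-cN}$.*

*Proof.* Both conclusions follow from $\ell(\mathbb X\mathbb X^T)>z$, for any $\beta$. Choose constants in this order:

- $\gamma\in(0,1)$ with $6\gamma/m\le\epsilon_0/4$, and $\Gamma=(2+1/m)/\gamma$;
- $\beta$ so large that $2\sqrt{\eta/m}+6\sqrt{\eta\Gamma}\le\gamma$;
- $\theta>0$ so small that $(1+\beta\eta)\theta\Gamma\le\gamma$ and $\theta\Gamma\le\gamma/16$;
- $N_0$ so large that $\beta\le\min(1,\epsilon_0/4)N$ and $2Ne^{-\gamma^2N/16}\le\gamma$ for $N\ge N_0$.

*Step 1: discard a few columns at random.* Let $b_1,\dots,b_N$ be independent Bernoulli variables of mean $\pi$, independent of $\mathbb X$. Put
$$B=\sum_tb_tx_tx_t^T,\qquad B_t=B-b_tx_tx_t^T.$$
Write $\ell,M$ and $\ell_t,M_t$ for the corresponding barrier quantities, and let $\delta_t=\ell-\ell_t\ge0$. By (6), $Z(\pi)=\mathbb Ee^{-\theta\ell}$ is finite. It is a polynomial in $\pi$, nonincreasing on $[0,1]$. We will prove
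$$Z(1)\le e^{-\theta\ell_*},\qquad\ell_*=\frac N{1+m}-\frac nm-\frac{6\gamma N}m-\beta.\tag{8}$$
Since $\ell_*-z\ge\epsilon_0N/2$, Markov's inequality then proves the proposition.

As $\ell_*\le N$, we may assume $Z(1)>e^{-\theta N}$. Then (6) gives, for every $\pi$,
$$e^{-\theta\ell}/Z(\pi)\le e^{-\theta\ell}/Z(1)\le e^{\theta\gamma\Gamma N}.\tag{9}$$
In particular $Z(1-\gamma)/Z(1)\le e^{\theta\gamma\Gamma N}$. By the mean value theorem, some $\pi\in(1-\gamma,1)$ satisfies $-Z'(\pi)/Z(\pi)\le\theta\Gamma N$. Fix this $\pi$, and let $\tilde{\mathbb E}$ denote expectation under the tilted law with density $e^{-\theta\ell}/Z(\pi)$.

Differentiating the Bernoulli product measure gives $-\pi Z'(\pi)=\sum_t\mathbb E[e^{-\theta\ell_t}-e^{-\theta\ell}]$. Therefore
$$\sum_t\tilde{\mathbb E}\big[e^{\theta\delta_t}-1\big]\le\theta\Gamma N,\qquad\text{and hence}\qquad\sum_t\tilde{\mathbb E}\sqrt{\delta_t}\le N\sqrt\Gamma.\tag{10}$$

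*Step 2: average the Fisher information.* Let $K_t=(J_t+m)^{-1}$, so that $0\preceq mK_t\preceq I$. By (5) and operator convexity of the inverse, $\mathbb E[K_t\mid\mathcal F_{t-1}]\succeq(1+m)^{-1}I$.

Since $K_t$ is $\mathcal F_{t+1}$-measurable, the matrices $\mathbb E[mK_t\mid\mathcal F_{t-1}]-mK_t$ are martingale differences along each parity class. By Theorem 2.3,
$$m\sum_tK_t\succeq\Big(\frac m{1+m}-2\gamma\Big)N\,I$$
outside an event of probability at most $2ne^{-\gamma^2N/8}$. By (9), that event has tilted probability at most $\gamma$. As $M\succeq0$ has trace $m$,
$$\tilde{\mathbb E}\sum_t\operatorname{tr}(MK_t)\ge\Big(\frac m{1+m}-3\gamma\Big)N.\tag{11}$$

*Step 3: treat each column.* Let $h_t=h(B_t,x_t)$. Lemma 3.2 gives
$$\tilde{\mathbb E}[b_tx_t^TMx_t]\ge\tilde{\mathbb E}[b_th_t]\ge\tilde{\mathbb E}[e^{\theta\delta_t}b_th_t]-(1+\beta\eta)\,\tilde{\mathbb E}[e^{\theta\delta_t}-1].$$
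The first term on the right equals $\pi\,\mathbb E[e^{-\theta\ell_t}h_t]/Z(\pi)$. Condition on $\mathbb X_{-t}$ and on the Bernoulli variables, which determine $B_t$. Lemma 3.3 and $h_t\ge0$ show that this term is at least
$$\frac\pi{Z(\pi)}\,\mathbb E\Big[e^{-\theta\ell_t}\big(\operatorname{tr}(M_tK_t)-2\sqrt{\eta/m}\big)_+\Big]\ge\pi\,\tilde{\mathbb E}\Big[\operatorname{tr}(MK_t)-6\sqrt{\eta\delta_t}-2\sqrt{\eta/m}\Big].$$
Here we used $\ell_t\le\ell$, the last claim of Lemma 3.2, and $\|K_t\|\le1/m$.

Sum over $t$. By (10), (11) and the choice of constants,
$$\tilde{\mathbb E}\operatorname{tr}(MB)\ge\Big(\frac m{1+m}-6\gamma\Big)N.$$
Now (6) gives $\tilde{\mathbb E}\ell\ge\ell_*$. Finally, Jensen's inequality gives $1/Z(1)\ge1/Z(\pi)=\tilde{\mathbb E}e^{\theta\ell}\ge e^{\theta\ell_*}$, which is (8). ∎

*Proof of Theorem 3.1.* Let $\alpha=n/N$ and $\Phi_\alpha(m)=\frac1{1+m}-\frac\alpha m$. Then $\sup_{m>0}\Phi_\alpha(m)=(1-\sqrt\alpha)^2$, and $\Phi_\alpha(m)>0$ exactly when $m>\alpha/(1-\alpha)$.

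For each $\alpha_0\in[0,1-\epsilon]$ we can choose $m,\epsilon_0$ such that $\Phi_\alpha(m)-\epsilon_0>(1-\epsilon)^2(1-\sqrt\alpha)^2$ for all $\alpha$ near $\alpha_0$. Proposition 3.4 and compactness give the bound on $\sigma_n$.

For the second bound and $\alpha_0>0$, choose $m$ strictly between $\frac{\alpha_0}{1-\alpha_0}$ and $(1+\epsilon)\frac{\alpha_0}{1-\alpha_0}$, and choose $\epsilon_0<\Phi_{\alpha_0}(m)$. For $\alpha$ near $\alpha_0$ we then have $z\ge0$, so Proposition 3.4 gives
$$\operatorname{tr}(\mathbb X\mathbb X^T)^{-1}\le m\le(1+\epsilon)\frac\alpha{1-\alpha}.$$
For $\alpha$ near $0$, use $\operatorname{tr}(\mathbb X\mathbb X^T)^{-1}\le n/\sigma_n^2$ and the first bound with $\epsilon/4$ in place of $\epsilon$. Compactness again makes the constants uniform. Decreasing $c$ covers the finitely many small $N$. Theorem 2.2 and undoing the scaling complete the proof. ∎

## 4 Statistics of all singular values of the data matrix

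We now allow every $N\ge n$, including the square case.

**Theorem 4.1.** *Suppose system (2) satisfies (G). Let $1\le k\le n\le N$ and $r=N-n+k$. Then for every $\epsilon>0$,*
$$\mathbb P\Big(\sigma_{n+1-k}(\mathbb X)\le\frac{\epsilon\,r}{(1+L)\sqrt N}\Big)\le(C\epsilon)^{kr}.$$

This implies the form stated in the introduction, because $\sqrt N-\sqrt{n-k}\le r/\sqrt N$. The exponent cannot be increased: $p$ is positive and continuous, and $kr$ is the codimension of the manifold of matrices of rank $n-k$.

Until the end of the proof we multiply $\mathbb X$ by $1+L$, so that
$$\mathbb Ee^{\langle S,H\rangle}\le e^{\|H\|_F^2/2}\quad\text{for all }H.\tag{12}$$
We first bound the number of small singular values. We then show that $k$ of them can be moved away from zero at little cost in density.

**Lemma 4.2 (Size of the score).** *Under (12) there is a random variable $\Xi\ge0$ with $\mathbb Ee^{\Xi/16}\le2$ such that*
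$$\sum_ts_t^TGs_t\le320N\operatorname{tr}G+\Xi\qquad\text{for all }0\preceq G\preceq I.$$

*Proof.* The displayed inequality holds with $\Xi=\sum_i(\sigma_i(S)^2-320N)_+$. Put
$$V_j=\sup_{H\in\mathcal B_j}\langle S,H\rangle=\Big(\sum_{i\le j}\sigma_i(S)^2\Big)^{1/2},$$
so that $\Xi=\max_{0\le j\le n}(V_j^2-320Nj)$.

Take a $\frac14$-net of $\mathcal B_j$ of size at most $e^{18Nj}$. A matrix of rank at most $2j$ and Frobenius norm at most $\frac14$ is a sum of two elements of $\frac14\mathcal B_j$. Hence $V_j$ is at most twice the maximum of $\langle S,H\rangle$ over the net.

For $\|H\|_F\le1$, averaging (12) over Gaussian multiples of $H$ gives $\mathbb Ee^{\langle S,H\rangle^2/4}\le\sqrt2$. Therefore $\mathbb Ee^{\Xi/16}\le1+\sqrt2\sum_{j\ge1}e^{-2Nj}\le2$. ∎

**Number of small singular values:** For $\tau>0$, let
$$\nu(X)=\sum_{i=1}^n\frac\tau{\sigma_i(X)^2+\tau}.$$
At most $2\nu(X)$ singular values of $X$ lie in $[0,\sqrt\tau]$.

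**Lemma 4.3.** *Under (12), $\log\mathbb Ee^{a\nu(\mathbb X)}\le Ca\,(a+\sqrt{\tau N})$ for all $a\ge1$ and $\tau>0$.*

*Proof.* Let $x$ have score $s$ and finite Fisher information $J$, and fix $0\prec G\preceq I$. Put $g=(\tau+x^TGx)^{-1}$ and $\psi=gGx$. Then $\operatorname{div}\psi\ge(\operatorname{tr}G-2)g$ and $|\langle s,\psi\rangle|\le\sqrt{g\,s^TGs}$. By (1) and Cauchy–Schwarz,
$$(\operatorname{tr}G-2)_+^2\;\mathbb E\frac1{\tau+x^TGx}\le\operatorname{tr}(GJ).\tag{13}$$

Let $Q$ be the law with density $e^{a\nu}/\mathbb Ee^{a\nu}$ relative to $\mathbb P$, and put $\bar\nu=\mathbb E_Q\nu$. By Jensen's inequality, $\log\mathbb Ee^{a\nu}=-\log\mathbb E_Qe^{-a\nu}\le a\bar\nu$. It remains to bound $\bar\nu$.

Let $\mathbb G=\tau(\mathbb X\mathbb X^T+\tau)^{-1}$, so that $\nu=\operatorname{tr}\mathbb G$. Define $\mathbb G_t$ and $\nu_t$ in the same way from $\mathbb X_{-t}$. Then $\mathbb G\preceq\mathbb G_t\preceq I$, and $\mathbb G_t-\mathbb G$ has rank at most one. Thus $\nu\le\nu_t\le\nu+1$. The Sherman–Morrison formula gives
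$$\sum_t\frac\tau{\tau+x_t^T\mathbb G_tx_t}=\sum_t\big(1-x_t^T(\mathbb X\mathbb X^T+\tau)^{-1}x_t\big)=N-n+\nu\ge\nu.\tag{14}$$

Under $Q$, the conditional law of $x_t$ given $\mathbb X_{-t}$ has score $s_t+a\nabla_{x_t}\nu$. Its density relative to the conditional law under $\mathbb P$ is at most $e^a$. Call its Fisher information $J_t^Q$. For each realization of $\mathbb X$, apply (13) to a fresh draw from this conditional law, with $G$ equal to the realized $\mathbb G$. Since $\mathbb G\preceq\mathbb G_t$ and $\nu\ge\nu_t-1$,
$$\mathbb E_Q\Big[\frac{(\nu_t-3)_+^2}{\tau+x_t^T\mathbb G_tx_t}\,\Big|\,\mathbb X_{-t}\Big]\le\operatorname{tr}(\mathbb GJ_t^Q).$$
Take expectations and sum over $t$. Using $\nu_t\ge\nu$, (14) and Jensen's inequality, we get
$$(\bar\nu-3)_+^2\,\bar\nu\le\tau\sum_t\mathbb E_Q\operatorname{tr}(\mathbb GJ_t^Q)\le2\tau\sum_t\mathbb E_Q\operatorname{tr}(\mathbb G\Sigma_t)+8a^2\bar\nu,\tag{15}$$
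where $\Sigma_t=\mathbb E_Q[s_ts_t^T\mid\mathbb X_{-t}]$. The last step uses $\mathbb G\preceq I$ and
$$\|\nabla\nu\|_F^2=4\tau^2\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\tau)^4}\le\frac{4\nu}\tau.$$

We now use the Markov property. For deterministic $0\preceq G\preceq I$, Jensen's inequality and the density bound $e^a$ give
$$\operatorname{tr}(G\Sigma_t)\le16a+16\log\mathbb E\big[e^{s_t^TGs_t/16}\mid\mathbb X_{-t}\big].$$
Let $T$ be a parity class, and put $Y_T=\mathbb E[e^{\Xi/16}\mid(x_t)_{t\notin T}]$. Under $\mathbb P$, the scores $(s_t)_{t\in T}$ are independent given $(x_t)_{t\notin T}$. Each has the same conditional law as it has given $\mathbb X_{-t}$. So Lemma 4.2 gives
$$\prod_{t\in T}\mathbb E\big[e^{s_t^TGs_t/16}\mid\mathbb X_{-t}\big]\le e^{20N\operatorname{tr}G}\,Y_T.$$
Adding the two classes,
$$\sum_t\operatorname{tr}(G\Sigma_t)\le16aN+640N\operatorname{tr}G+16\log Y_{\rm even}+16\log Y_{\rm odd}.$$
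By continuity, this holds almost surely for all $G$ at once, so we may take $G=\mathbb G$.

Since $dQ/d\mathbb P\le e^{an}$, we have $\mathbb E_Q\log Y_T\le\log(2e^{an})\le2aN$. Thus (15) becomes
$$(\bar\nu-3)_+^2\,\bar\nu\le1280\,\tau N(a+\bar\nu)+8a^2\bar\nu.$$
Either $\bar\nu\le a$, or division by $\bar\nu$ gives $(\bar\nu-3)_+^2\le2560\,\tau N+8a^2$. In both cases $\bar\nu\le C(a+\sqrt{\tau N})$. ∎

**Cost of a low rank perturbation:** The next lemma allows the perturbation to depend on the whole trajectory.

**Lemma 4.4.** *Assume (12). Let $\rho>0$ and $p^*(X)=\sup_{H\in\rho\mathcal B_k}p(X+H)$. For every measurable weight $1\le\omega\le e^b$,*
$$\int\omega\,p^*\,dX\le e^{C\rho\sqrt{kN+b}}\int\omega\,p\,dX.$$

*Proof.* Choose $2^{-j}\rho$-nets $\mathcal N_j$ of $\rho\mathcal B_k$ with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_j|\le CjkN$. Fix $j\ge1$. Give each $H\in\mathcal N_j$ a parent $H'\in\mathcal N_{j-1}$ within distance $\Delta=2^{1-j}\rho$. For $u\in[0,1]$ put
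$$H_u=H'+u(H-H'),\qquad\Omega(u)=\int\omega(X)\max_{H\in\mathcal N_j}p(X+H_u)\,dX\ge1.$$

The maximum is locally Lipschitz in $(u,X)$. Almost everywhere, its derivative in $u$ is
$$p(X+H_u)\,\langle S(X+H_u),H-H'\rangle$$
for a maximizing $H$. These derivatives are integrable because $\nabla p\in L^1$. By Fubini's theorem, $\Omega$ is absolutely continuous and may be differentiated under the integral almost everywhere.

Apply Jensen's inequality to the probability density proportional to the integrand of $\Omega(u)$. For $v>0$, using (12),
$$e^{v\Omega'(u)/\Omega(u)}\le\sum_{H\in\mathcal N_j}\int\omega(X)\,p(X+H_u)\,e^{v\langle S(X+H_u),H-H'\rangle}dX\le|\mathcal N_j|\,e^{b+v^2\Delta^2/2}.$$
Optimizing over $v$ and integrating in $u$ gives
$$\int\omega\max_{\mathcal N_j}p(X+H)\,dX\le e^{\Delta\sqrt{2(b+\log|\mathcal N_j|)}}\int\omega\max_{\mathcal N_{j-1}}p(X+H)\,dX.$$
The exponents sum to at most $C\rho\sqrt{kN+b}$. Continuity of $p$ and Fatou's lemma finish the proof. ∎

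*Proof of Theorem 4.1.* We may assume $\epsilon\le1$. Set $\tau=r^2/N$ and $\rho=\sqrt{k\tau}$. In Theorem 2.5 write $\lambda=(y,z)$ with $y\in(0,\infty)^k$. Define $W(z)$ by the same formula as $W(\lambda)$, and put
$$\nu(z)=\sum_j\frac\tau{z_j+\tau},\qquad\Pi(z)=\tau^{kr/2}\,W(z)\prod_j(\tau+z_j)^k.$$

*Step 1: compare volumes.* On $(0,\epsilon^2\tau]^k$ we have $|y_i-y_{i'}|\le\epsilon^2\tau$ and $|y_i-z_j|\le\tau+z_j$. Integrating the remaining powers of the $y_i$ gives
$$\int_{(0,\epsilon^2\tau]^k}W(y,z)\,dy\le2^k\epsilon^{kr}\,\Pi(z).\tag{16}$$

For independent $u,u'$ uniform on $[0,1]$, we have $\mathbb E\log u=-1$ and $\mathbb E\log|u-u'|=-\frac32$. We also have
$$\mathbb E\log|u-\zeta|\ge\log(1+\zeta)-\frac9{1+\zeta}\qquad(\zeta\ge0).$$
Indeed, for $\zeta\le2$ the left side is at least $-1-\log2$, and the right side is at most $\log3-3$. For $\zeta\ge2$, use $|u-\zeta|\ge\zeta-1$ and $\log\frac{\zeta+1}{\zeta-1}\le\frac6{1+\zeta}$. Jensen's inequality for the uniform law on $(0,\tau]^k$ now gives
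$$\int_{(0,\tau]^k}W(y,z)\,dy\ge e^{-\frac{k(N-n-1)}2-\frac{3k(k-1)}4-9k\nu(z)}\,\Pi(z)\ge e^{-kr-9k\nu(z)}\,\Pi(z).\tag{17}$$

*Step 2: compare densities.* Let $y,y'\in(0,\tau]^k$. Replacing $y'$ by $y$, with the singular vectors fixed, changes the matrix by an element of $\rho\mathcal B_k$. Hence $\overline p(y,z)\le\overline{p^*}(y',z)$. Together with (16) and (17), this gives
$$\int_{(0,\epsilon^2\tau]^k}\overline p\,W\,dy\le(2e\epsilon)^{kr}e^{9k\nu(z)}\int_{(0,\tau]^k}\overline{p^*}\,W\,dy.$$

*Step 3: sum.* Integrate in $z$, multiply by $c_{n,N}$, and sum over the $\binom nk$ choices of the coordinates forming $y$. The left side is then at least $\mathbb P(\sigma_{n+1-k}^2\le\epsilon^2\tau)$. On the right, $\nu(z)\le\nu(X)$, and each matrix is counted at most $2^{2\nu(X)}\le e^{2k\nu(X)}$ times. Therefore
$$\mathbb P\big(\sigma_{n+1-k}^2\le\epsilon^2\tau\big)\le(2e\epsilon)^{kr}\int e^{11k\nu}\,p^*\,dX.$$
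Apply Lemma 4.4 with $b=11kn$, and then Lemma 4.3 with $a=11k$. Since $\rho\sqrt{kN}=kr$, $\sqrt{\tau N}=r$ and $k\le r$, the integral is at most $e^{Ckr}$. Undoing the scaling proves the theorem. ∎

**Corollary 4.5.** *If system (2) satisfies (G) and $N\ge n+2$, then*
$$\mathbb E\sum_jd_j^{-2}\le C(1+L)^2\frac n{N-n}.$$

*Proof.* Every exponent $kr$ is at least $3$. Integrating the tail in Theorem 4.1 gives $\mathbb E\sigma_{n+1-k}^{-2}\le C(1+L)^2N/(N-n+k)^2$. Finally, $\sum_{k=1}^nN/(N-n+k)^2\le n/(N-n)$. ∎

## 5 Consequences and limitations in system identification

**Error bounds for OLS:** Assume (F) and $n\le(1-\epsilon)N$, and work on the event of Theorem 3.1. With independent output noise as in (4), the conditional risk is at most $(1+\epsilon)(1+L^2)qn/(N-n)$. For standard Gaussian regressors the expected risk is $qn/(N-n-1)$. So the dynamics cost at most about a factor $1+L^2$.

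Next, suppose $f_t(x)=Ax+g_t(x)$, where the $g_t$ are unknown nonlinearities with $\sup_x\|g_t(x)\|\le\delta$. Suppose the excitation $w_t$ is recorded for $N+1$ steps. Regressing $x_{t+1}-w_{t+1}$ on $x_t$ and using (3) gives
$$\|\hat A-A\|_F\le\frac{\sqrt{1+L^2}\;\delta}{(1-\epsilon)\big(1-\sqrt{n/N}\big)},$$
whatever the spectrum of $A$.

**Jordan blocks and explosive modes:** A Jordan block with eigenvalue $0.9$, as considered in [1], has $L\le1.9$. For standard Gaussian noise and $N=3n$, Theorem 3.1 gives $\sum_jd_j^{-2}\le2.4$ with probability at least $1-2e^{-cn}$. Thus exponential growth of the largest singular value does not make the distances collapse.

This does not make OLS consistent when the noise is unrecorded. For $A=aI$ with $a>1$ and fixed $n\ge2$, OLS is inconsistent [27, 4], although Theorem 3.1 gives $\sum_jd_j^{-2}=O(1/N)$. That failure comes from the dependence between the noise and the row space of $\mathbb X$.

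**Optimality of the constant:** The extremal example is linear and Hermitian.

**Proposition 5.1.** *Let $x_t=Lx_{t-1}+w_t$ with $x_0=0$ and $w_t\sim\mathcal N(0,I)$. Let $N\to\infty$ with $n/N\to\alpha\in(0,1)$, and suppose $\Lambda_\alpha:=1+L^2-(1-\alpha)(1+L)^2>0$. Then almost surely*
$$\limsup\frac{\sigma_n(\mathbb X)}{\sqrt N-\sqrt n}\le\frac1{\sqrt{\Lambda_\alpha}},\qquad\liminf\frac{N-n}n\sum_jd_j^{-2}\ge\Lambda_\alpha.$$
*Letting $\alpha\to1$ shows that $1+L^2$ cannot be replaced by a smaller number in either inequality of Theorem 3.1.*

*Proof.* The rows of $\mathbb X$ are independent centered Gaussian vectors. Their inverse covariance differs in at most one entry from the tridiagonal matrix with diagonal $1+L^2$ and off-diagonal $-L$. Its spectral distribution therefore converges to the law $\mu$ of $|1-Le^{i\vartheta}|^2$, with $\vartheta$ uniform on the circle. This law has mean $1+L^2$ and is carried by $(0,b]$, where $b=(1+L)^2$.

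The theorem of Silverstein and Bai [28, Theorem 1.1] says the following for such rows. The spectral distribution of $\mathbb X\mathbb X^T/N$ converges almost surely to a deterministic law $F$. For $\operatorname{Im}z>0$, the function $m(z)=\alpha\int(x-z)^{-1}dF(x)$ satisfies
$$z=\int\frac{d\mu(u)}{u+m}-\frac\alpha m.$$

Let $z_*$ be the left endpoint of the support of $F$. It is positive by Theorem 3.1. For $0\le z<z_*$ we have $m=m(z)>0$, and the equation holds by continuity. Thus
$$0\le z=\frac1m\Big(1-\alpha-\int\frac{u\,d\mu(u)}{u+m}\Big)\le\frac{1-\alpha}m-\frac{1+L^2}{m(m+b)}.$$
This forces $m\ge\Lambda_\alpha/(1-\alpha)$, and hence $(1+L^2)\,m/(m+b)\ge\Lambda_\alpha$. It follows that
$$z\le\frac{1-\alpha}m-\frac{\Lambda_\alpha}{m^2}\le\frac{(1-\alpha)^2}{4\Lambda_\alpha}\le\frac{(1-\sqrt\alpha)^2}{\Lambda_\alpha}.$$
Let $z\uparrow z_*$. Weak convergence gives $\limsup\sigma_n^2/N\le z_*$ and $\liminf\operatorname{tr}(\mathbb X\mathbb X^T)^{-1}\ge m(0)\ge\Lambda_\alpha/(1-\alpha)$. Both claims follow. ∎

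**Failure for discrete noise:** Without dynamics, $\pm1$ entries have the same lower edge as Gaussian ones [8]. A nonlinear system, however, can round discrete noise away.

**Proposition 5.2.** *Let $q\ge1$ and $n=(q+1)(q+2)$. There is a time-invariant $4$-Lipschitz system with $x_0=0$ such that, for every $N\ge n$ and all noise vectors $w_t\in\{-1,1\}^n$,*
$$\sigma_n(\mathbb X)\le2^{-q-1}\sqrt{(q+2)N}.$$

*Proof.* Let $\chi:\mathbb R\to\mathbb R$ equal $4j$ on $[4j-1,4j+1]$ for each integer $j$, and interpolate linearly in between. It is $2$-Lipschitz, and we apply it coordinatewise. Split the state and the noise into blocks $z^0,\dots,z^q$ and $w^0,\dots,w^q$ in $\mathbb R^{q+2}$. Define
$$z_t^1=4z_{t-1}^0+w_t^1,\qquad z_t^{i+1}=2\chi(z_{t-1}^i)+w_t^{i+1}\quad(1\le i\le q),$$
where block $q+1$ means block $0$. The drift is $4$-Lipschitz and all states are integer vectors.

By induction, $\chi(z_{t+i}^i)=2^{i+1}z_t^0$ for $1\le i\le q$. Hence
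$$z^0_{t+q+1}=2^{q+2}z_t^0+w^0_{t+q+1}.$$
Choose a unit vector $u\in\mathbb R^{q+2}$ orthogonal to the $q+1$ vectors $z^0_{N-q},\dots,z_N^0$. Backward induction gives $|\langle u,z_t^0\rangle|\le\sqrt{q+2}/(2^{q+2}-1)$ for all $t\le N$. Testing $\mathbb X^T$ on $(u,0,\dots,0)$ proves the claim. ∎

## 6 Conclusion and future work

For Lipschitz dynamics with smooth noise, the small singular values of the data matrix can be bounded below using only the one-step Lipschitz constant and the score of the noise. Bounded Fisher information gives the Bai–Yin edge divided by $\sqrt{1+L^2}$ when $n/N$ stays away from one. A sub-Gaussian score gives the Gaussian small ball exponents for all singular values and all $N\ge n$.

For $L>0$, the best constant at a fixed ratio $n/N$ remains open, since Proposition 5.1 matches Theorem 3.1 only as that ratio tends to one. Our proofs also need noise in every direction. Systems excited through a few inputs have no density on matrix space and would need a different argument.
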